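\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,bbm,float,algorithm,algpseudocode}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pf}{\noindent\textsc{proof.} }
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Nearly log-concave densities]{Simulating random variates from nearly log-concave densities with known moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devroye and Hill gave a rejection method for densities of known mean and variance that lie between $g$ and $Kg$ for some log-concave function $g$. Its cost grows at least like $K^2$. We show that the best rejection constant obtainable from this information is asymptotic to $c_1K\log K$ as $K\to\infty$, where $c_1\approx1.04$. In $\RR^d$, with known mean and covariance, the best constant is of order $K\log^2K$ for $d=2$ and $K\log^4K$ for $d=3$. For $d\ge4$, its $d$-th root is within absolute constant factors of $\sqrt d\,K^{1/3}$. We also find the order in $K$ for any fixed dimension and number of known moments. Finally, every exact generator needs at least $K-1$ evaluations of the density on average for the worst densities in the class, and in fixed dimension $K+o(K)$ evaluations suffice.
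\end{abstract}

\maketitle

\section{Introduction}

Suppose that independent Meixner-Morris random variables $Y_1,\ldots,Y_k$ with a common natural parameter have to be simulated given their sum. The conditional means and covariances are elementary, while the conditional density is a product of complex gamma functions. Devroye and Hill (2025) treat one coordinate, whose law they call the betaized Meixner-Morris distribution, in two steps. They first show that its density satisfies $\alpha g\le f\le\beta g$ with $g$ log-concave. They then build a dominating curve for the rejection method from $\alpha$, $\beta$, and the mean and variance of $f$.

The second step, which is their Lemmas 2 and 3, is a generic method. As $\alpha,\beta\to1$, its two versions take $26.49\ldots$ and $14.07\ldots$ iterations on average. In general, both expressions for the expected number of iterations exceed $2\sqrt3K^2$, where $K=\beta/\alpha$. We determine how well any method of this kind can do, both on the line and in $\RR^d$, where the whole conditional vector lives.

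For $K\ge1$, let $\cS_d(K)$ be the set of densities $f$ on $\RR^d$ such that
\begin{equation}\label{sandwich}
g(x)\le f(x)\le Kg(x),\qquad x\in\RR^d,
\end{equation}
for some log-concave function $g$, which may depend upon $f$ and is not revealed. Fix $n\ge2$ and prescribe all mixed moments of order at most $n$. A \emph{hat} is a measurable function $H$ such that $H\ge f$ almost everywhere for each $f\in\cS_d(K)$ with these moments. Rejection from $H$ takes $\int H$ iterations on average. The best rejection constant is
$$
R_{d,n}(K)=\sup_{\text{prescribed moments}}\ \inf_{\text{hats }H}\int H .
$$
The problem is invariant under affine maps. For $n=2$ we may therefore assume that $f$ is \emph{standardized}, i.e., has mean zero and identity covariance. Our results are as follows.

\begin{enumerate}
\item[(i)] In the setting of Devroye and Hill, $R_{1,2}(K)\sim c_1K\log K$ as $K\to\infty$, for an explicit $c_1\approx1.04$ (Theorem \ref{line}). A Student-t hat has area $2K(10+\log K)$ for all $K$.
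\item[(ii)] For fixed $d$ and $n$, we find the order of $R_{d,n}(K)$ in $K$ (Theorem \ref{orders}). With two moments, it is $K\log^2K$ for $d=2$, $K\log^4K$ for $d=3$, and $K^{d/3}$ for $d\ge4$. So the method ceases to be nearly linear in $K$ in dimension four.
\item[(iii)] Uniformly over $d\ge4$ and $K\ge1$, $R_{d,2}(K)^{1/d}$ is within absolute constant factors of $\sqrt d\,K^{1/3}$ (Theorem \ref{uniform}).
\item[(iv)] No exact generator for $\cS_d(K)$ can guarantee fewer than $K-1$ evaluations of $f$ on average. For fixed $d$, a generator that evaluates $f$ before choosing its dominating curve needs only $K+o(K)$ (Theorem \ref{blackbox}).
\end{enumerate}

These lower bounds concern the class $\cS_d(K)$, and particular members can be easier. In Section \ref{betaized} we identify the shape parameters for which the betaized Meixner-Morris family satisfies \eqref{sandwich} with bounded $K$.

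Much is known when $K=1$. Universal log-concave generators go back to Devroye (1984, 2012). Feng, Guntuboyina, Kim and Samworth (2021) found the exact pointwise supremum of the standardized log-concave densities on the line, and Kim and Samworth (2016) gave exponential envelopes in $\RR^d$. For recent sharp inequalities in the univariate class, see Pinelis (2026) and Grechuk and Zabarankin (2026). Chewi, Gerber, Lu, Le Gouic and Rigollet (2022) count the evaluations needed to build hats for discrete shape-constrained laws. For $K>1$, approximate sampling by random walks was studied by Applegate and Kannan (1991) and Belloni, Liang, Narayanan and Rakhlin (2015). We know of no earlier results on optimal hats when $K>1$.

Throughout, $X$ has density $f$, $|x|$ is the Euclidean norm, and $\log_+t=\max(0,\log t)$. The positive constants $c$ and $C$ may change from line to line. They never depend upon $K$ or $f$. The symbol $\asymp$ denotes equality up to such constants. Moments of order at most $n$ include the total mass.

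\section{Log-concavity}

We use two published inequalities. First, a standardized log-concave density $h$ on $\RR$ satisfies
\begin{equation}\label{feng}
h(x)\le\min\left(1,e^{1-|x|}\right)
\end{equation}
(Feng et al., 2021, Proposition S3). Second, there is an absolute constant $C$ such that every standardized log-concave density $h$ on $\RR^d$ has $\sup h\le C^d$. This is the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024), in its functional form (see Ball, 1988). For fixed $d$ it is elementary, and only Theorem \ref{uniform} needs its full strength. We also recall that marginals and convolutions of log-concave functions are log-concave (Pr\'ekopa, 1973). The following consequence is standard.

\begin{lemma}\label{tail}
There is an absolute constant $C$ such that $h(x)\le C^de^{-|x|}$ for every standardized log-concave density $h$ on $\RR^d$.
\end{lemma}

\pf Let $Y$ have density $h$, and write $x=|x|u$ with $|u|=1$. By Chebyshev's inequality, the half-space $S=\{y:\langle u,y\rangle\ge-2\}$ has probability at least $3/4$. Integrating $\sqrt{h(x)h(y)}\le h((x+y)/2)$ over $y\in S$, and applying \eqref{feng} to $\langle u,Y\rangle$, we get
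$$
\frac34\sqrt{\frac{h(x)}{\sup h}}\le2^d\,\PROB\left\{\langle u,Y\rangle\ge\frac{|x|}2-1\right\}\le2^de^{2-|x|/2}.
$$
Now square and use $\sup h\le C^d$. $\square$
\medskip

For $f$ and $g$ as in \eqref{sandwich}, let $m=\int g\le1$. Let $\xi$ and $\Sigma$ be the mean and covariance of the density $g/m$, and let $\tau_1^2\ge\cdots\ge\tau_d^2$ be the eigenvalues of $\Sigma$. Define
$$
A=\frac{Km}{\tau_1\cdots\tau_d},\qquad\Delta(x)=\left|\Sigma^{-1/2}(x-\xi)\right| .
$$
Lemma \ref{tail} gives
\begin{equation}\label{basic}
f(x)\le Kg(x)\le C^dAe^{-\Delta(x)} .
\end{equation}
In particular, all moments of $f$ are finite.

\section{Rejection from the Student-t distribution}

We begin with an explicit hat on the line. The condition $f\le Kg$ only allows $f$ to move its mass about $\log K$ standard deviations of $g$ away from $\xi$. This is the source of the logarithm below.

\begin{lemma}\label{student}
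If $f\in\cS_1(K)$ is standardized, then
$$
f(x)\le Kg(x)\le\frac{K(10+\log K)}{(1+x^2)^{3/2}},\qquad x\in\RR .
$$
\end{lemma}

\pf Put $\tau=\tau_1$, $D=\sqrt{1+\xi^2}$ and $\theta=\tau/D$. By the Cauchy-Schwarz inequality,
$$
mD^2=\int(1+\xi y)g(y)\,dy\le\sqrt{m\int(1+\xi y)^2f(y)\,dy}=\sqrt m\,D .
$$
Also, $m\tau^2\le\int y^2g(y)\,dy\le1$. Hence $m\le D^{-2}\min(1,\theta^{-2})$.

By \eqref{sandwich} and \eqref{feng}, $\PROB\{|X-\xi|\ge t\tau\}\le2Ke^{1-t}$. So $|X-\xi|/\tau$ is stochastically smaller than $1+\log(2K)$ plus a standard exponential random variable, and
$$
\frac1{\theta^2}=\frac{\EXP\{(X-\xi)^2\}}{\tau^2}\le(2+\log(2K))^2+1\le\lambda^2,\qquad\lambda=3+\log K .
$$
With $u=|x-\xi|/\tau$, we have $\sqrt{1+x^2}\le D(1+\theta u)$. Using \eqref{feng} again,
$$
(1+x^2)^{3/2}g(x)\le\frac{\min(1,\theta^{-2})}\theta\,(1+\theta u)^3\min\left(1,e^{1-u}\right).
$$
If $1/\lambda\le\theta\le1/2$, the right side is largest at $u=1$. There it equals $(1+\theta)^3/\theta$, which decreases in $\theta$ and so is at most $\lambda(1+1/\lambda)^3\le\lambda+5$. If $\theta\ge1/2$, it is largest at $u=3-1/\theta$, where it equals $27\min(\theta^2,1)e^{1/\theta-2}\le27/e<10$. $\square$
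\medskip

The bound is a multiple of a rescaled Student-t density with two degrees of freedom, which can be generated by inversion. The resulting algorithm takes $2K(10+\log K)$ iterations on average.

\begin{algorithm}[H]
\caption{Generator for $f\in\cS_1(K)$ with mean $\mu$ and variance $\sigma^2$}\label{algt}
\begin{algorithmic}[1]
\Repeat
\State let $U,V$ be independent and uniform on $[0,1]$
\State $Y\gets(2V-1)/(2\sqrt{V(1-V)})$
\Until{$UK(10+\log K)(1+Y^2)^{-3/2}\le\sigma f(\mu+\sigma Y)$}
\State \textbf{return} $\mu+\sigma Y$
\end{algorithmic}
\end{algorithm}

\section{Spikes}

Our lower bounds for hats use the fact that moments hardly notice a narrow spike. Fix a ball $B$. The map that sends a polynomial $P$ of degree at most $n$ to the moments of order at most $n$ of $P\I_B$ is a linear bijection, since its matrix is a Gram matrix. Thus any list of moments is matched by a unique such $P\I_B$, and $\sup_B|P|$ is at most a constant, depending upon $B$ and $n$, times the largest absolute value in the list.

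Call a continuous positive log-concave function $g$ \emph{realizable} if there is a density $f$ with the prescribed moments that satisfies \eqref{sandwich} and, for some $\delta>0$ and some ball $B$,
$$
g+\delta\le f\le Kg-\delta\quad\text{on }B .
$$

\begin{lemma}\label{spike}
Let $g^*$ be the pointwise supremum of all realizable functions. Then every hat satisfies $H\ge Kg^*$ almost everywhere.
\end{lemma}

\pf Let $g$ be realizable and $x\in\RR^d$. Replace $B$ by a smaller ball whose closure avoids $x$. Raise $f$ to $Kg$ on a small ball $B'$ centered at $x$, and subtract the function $P\I_B$ that has the same moments as the added mass. If $B'$ is small enough, then $|P|\le\delta$ on $B$. The new function is then a member of $\cS_d(K)$ with the prescribed moments, so $H\ge Kg$ almost everywhere on $B'$. Countably many such balls cover $\RR^d$. Finally, the supremum of a family of continuous functions is the supremum of a countable subfamily. $\square$

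\section{The best hat on the real line}

Define
\begin{equation}\label{phi}
\phi(x)=\max\left(\frac{|x|}{(1+x^2)^2},\ \sup_{0<w<\frac{1-x^2}{1+x^2}}\frac{w(1-w)}{2\sqrt{1-w(1+x^2)}}\right),\qquad c_1=\int\phi,
\end{equation}
where the supremum over an empty set is zero. The function $\phi$ is lower semicontinuous. The first term in \eqref{phi} has integral one. Numerically, the second term matters only for $|x|<0.23$, and $c_1\approx1.04$.

\begin{lemma}\label{atoms}
We have $\phi(x)=\sup\nu(\{x\})/|I|$, where the supremum is over all bounded intervals $I$ and all probability measures $\nu$ on $I$ with mean zero and variance one.
\end{lemma}

\pf Write $\nu=w\delta_x+(1-w)\nu'$ with $0<w<1$. The conditions on $\nu$ fix the mean $\mu'$ and the variance $v$ of $\nu'$, and
$$
D=|x-\mu'|=\frac{|x|}{1-w},\qquad v=\frac{1-w(1+x^2)}{(1-w)^2}.
$$
In particular, $w\le1/(1+x^2)$. For $p,q\ge0$, a law with mean $\mu'$ and variance $v$ fits in $[\mu'-p,\mu'+q]$ if and only if $pq\ge v$ (see Bhatia and Davis, 2000). The interval must also contain $x$. If $D^2<v$, that is, if $w<(1-x^2)/(1+x^2)$, its least possible length is $2\sqrt v$. Otherwise the least length is $D+v/D=(1+x^2)/|x|$. Maximizing the ratio of $w$ to this length gives \eqref{phi}. $\square$

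\begin{theorem}\label{line}
As $K\to\infty$, $R_{1,2}(K)=(c_1+o(1))K\log K$.
\end{theorem}

\pf Write $L=\log K$. We start with the lower bound. Take $x$ and $\nu$ as in Lemma \ref{atoms}, a number $0<w<\nu(\{x\})$, and a bounded open interval $I=(x-p,x+q)$ that contains the support of $\nu$. The measure $\nu-w\delta_x$ has at least two support points, all inside $I$. After normalization, its first two moments therefore form an interior point of the convex hull of $\{(y,y^2):y\in I\}$. By the theory of exponential families (Barndorff-Nielsen, 1978, Chapter 9), there is a function $f_1$, the exponential of a polynomial of degree at most two, such that $f_1\I_I$ has the same moments of order at most two as $\nu-w\delta_x$. Define
$$
g(y)=\frac{wL}{|I|}\exp\left(-L\max\left(\frac{y-x}q,\frac{x-y}p\right)\right),\qquad f=g+(f_1-P)\I_I,
$$
where $P\I_I$ matches the moments of order at most two of $g-w\delta_x$. Then $f$ has mass one, mean zero and variance one. As $K\to\infty$, we have $P\to0$ uniformly on $I$, while $Kg\ge wL/|I|\to\infty$ on $I$. Since $f_1$ is bounded away from zero and infinity on $I$, the function $g$ is realizable for all large $K$. Thus $\liminf g^*(x)/L\ge w/|I|$, and so $\liminf g^*(x)/L\ge\phi(x)$ by Lemma \ref{atoms}. The lower bound follows from Lemma \ref{spike} and Fatou's lemma.

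For the upper bound, fix $\epsilon,x_0>0$. We claim that for all large $K$ and all standardized $f\in\cS_1(K)$,
\begin{equation}\label{claim}
g(x)\le(\phi(x)+\epsilon)L,\qquad|x|\le x_0 .
\end{equation}
Suppose not. By Lemma \ref{student} and the lower semicontinuity of $\phi$, there is a sequence of values $K\to\infty$, with pairs $(f,g)$ and points $x_K\to x$, along which $g(x_K)/L\to\gamma\in[\phi(x)+\epsilon,\infty)$. Fix $\eta>0$. Let $I=\{g\ge K^{-1-\eta}\}$, an interval containing $x_K$, and put
$$
u=\log g(x_K)+(1+\eta)L\sim(1+\eta)L .
$$
Let $g_0$ be the function on $I$ that agrees with $g$ at $x_K$ and falls exponentially on either side to the value $K^{-1-\eta}$ at the end of $I$. By log-concavity, $g_0\le g\le f$ inside $I$, so
$$
1\ge\int_Ig_0=g(x_K)\,|I|\,\frac{1-e^{-u}}u .
$$
Hence $|I|$ stays bounded. Log-concavity also gives
$$
f(y)\le Kg(y)\le K^{-\eta}e^{-u\,\mathrm{dist}(y,I)/|I|},\qquad y\notin I,
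$$
so the complement of $I$ contributes $o(1)$ to the moments of order at most two. Along a subsequence, $I$ converges to a compact interval $I_\infty$, and $f$ converges weakly to a law $\nu$ on $I_\infty$ with mean zero and variance one. The mass of $g_0$ concentrates at $x$. Therefore $\nu(\{x\})\ge\gamma|I_\infty|/(1+\eta)$, and Lemma \ref{atoms} gives $\gamma\le(1+\eta)\phi(x)$. For small $\eta$ this is a contradiction, which proves \eqref{claim}.

Now use the hat that equals $K(\phi+\epsilon)L$ on $[-x_0,x_0]$ and the bound of Lemma \ref{student} elsewhere. Let $K\to\infty$, then $\epsilon\to0$, and then $x_0\to\infty$. $\square$
\medskip

In particular, Algorithm \ref{algt} is asymptotically within a factor of two of the best hat.

\section{A hat in $\RR^d$}

Let $n\ge2$ be even, and write $\|Y\|_n=(\EXP\{|Y|^n\})^{1/n}$. The norm $u\mapsto\|\langle u,X-\EXP X\rangle\|_n$ is determined by the moments of order at most $n$. By John's theorem (John, 1948), an affine map that depends only upon these moments brings us to the situation
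\begin{equation}\label{position}
\EXP X=0,\qquad1\le\|\langle u,X\rangle\|_n\le\kappa\quad\text{for all }|u|=1,
\end{equation}
with $\kappa=\sqrt d$. For $n=2$ we can take $\kappa=1$. In this section, constants depend upon $n$ and $\kappa$ only.

The next lemma says that $g$ has little mass if it reaches far, and that it cannot be very thin in any direction.

\begin{lemma}\label{shape}
Assume \eqref{sandwich} and \eqref{position}. Put $r=1+|\xi|+\tau_1$, $T=K/r^{n+1}$ and $\ell=1+\log_+T$. Then
$$
m\le\frac C{r^n},\qquad\tau_1\ge\frac{cr}\ell,\qquad\tau_d\ge\frac c\ell,\qquad T\ge c .
$$
\end{lemma}

\pf Let $u_1$ and $u_d$ be unit eigenvectors of $\Sigma$ for $\tau_1^2$ and $\tau_d^2$. Pass to the marginals of $f$ and $g$ on the span of $\xi$, $u_1$ and $u_d$. This preserves \eqref{sandwich}, \eqref{position}, $m$, $|\xi|$ and the two extreme eigenvalues. So we may assume that $d\le3$. Then $\EXP\{|X|^n\}\le C$.

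By Jensen's inequality, $m(|\xi|^2+\tau_1^2)^{n/2}\le\int|x|^ng(x)\,dx\le C$. Together with $m\le1$, this proves the first bound.

A ball of radius $C$ carries half the mass of $f$, so \eqref{basic} implies $A\ge c$. For any $R>0$, \eqref{basic} also gives
$$
\PROB\{\Delta(X)\ge t\}\le\PROB\{|X|>R\}+CR^dAe^{-t}\le CR^{-n}+CR^dAe^{-t}.
$$
With $R=(e^t/A)^{1/(n+d)}$, the right side is $C(Ae^{-t})^{n/(n+d)}$. Consequently
$$
\|\Delta(X)\|_n\le C\ell',\qquad\ell'=1+\log_+A .
$$
Since $X$ has mean zero,
$$
\frac12\le\frac12\|\langle u_d,X\rangle\|_n\le\|\langle u_d,X-\xi\rangle\|_n\le\tau_d\|\Delta(X)\|_n\le C\tau_d\ell',
$$
and $|\xi|\le\tau_1\Delta(0)\le\tau_1\EXP\{\Delta(X)\}\le C\tau_1\ell'$. Thus $\tau_d\ge c/\ell'$ and $\tau_1\ge cr/\ell'$.

Substituting these bounds in the definition of $A$ yields $A\le CT\ell'^{\,d}$. As $A\ge c$, we have $\ell'^{\,d}\le C\sqrt A$, and so $c\le A\le CT^2$. Hence $T\ge c$ and $\ell'\le C\ell$. $\square$
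\medskip

Return to an arbitrary dimension $d$. We have $\Delta(x)\ge|x|/r-1$. So Lemma \ref{shape} and \eqref{basic} give
\begin{equation}\label{scale}
A\le C^dT\ell^d,\qquad Kg(x)\le C^dT\ell^de^{-|x|/r},\qquad1\le r\le r_0=CK^{1/(n+1)}.
\end{equation}
The value of $r$ is unknown. Let $r_j=2^{-j}r_0$, and let $J$ be the largest integer with $r_J\ge1$. If $r_j/2<r\le r_j$, then $T\le C2^{j(n+1)}$ and $\ell\le C(j+1)$. Therefore
$$
H(x)=C^d\sum_{j=0}^J2^{j(n+1)}(j+1)^de^{-|x|/r_j}
$$
is a hat. It is proportional to a mixture of the laws of $r_jG_d\Theta$, where $G_d$ is gamma $(d)$ and $\Theta$ is independent and uniform on the unit sphere, so it is easy to sample. If $v_d$ is the volume of the unit ball, then
\begin{equation}\label{radial}
\int e^{-|x|/r}\,dx=d!\,v_d\,r^d,\qquad(d!\,v_d)^{1/d}\asymp\sqrt d .
\end{equation}
We conclude that
\begin{equation}\label{area}
\int H\le\left(C\sqrt d\right)^dK^{d/(n+1)}\sum_{j=0}^J2^{j(n+1-d)}(j+1)^d,\qquad2^J\asymp K^{1/(n+1)}.
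\end{equation}

\section{Needles}

To see why \eqref{area} cannot be improved, let $n=2$. A function $g$ of height about $r^{-3}$ on a needle of length $r$ and unit cross-section barely affects the covariance. As long as $r^3$ is small compared with $K$, the bulk of $f$ still fits under $Kg$. A hat has to cover $Kg$ for needles pointing in all directions, and these fill a ball of radius about $K^{1/3}$. Here is the precise construction.

\begin{lemma}\label{needle}
Let $n\ge2$ be even. Prescribe the moments of order at most $n+1$ to be those of the uniform law on the unit ball $B$ of $\RR^d$. There is an $\epsilon>0$, depending only upon $d$ and $n$, with the following property. Let $|u|=1$, $r\ge1$, $\ell\ge1$ and $r^{n+1}e^{3\ell}\le\epsilon^2K$. Then
$$
g(x)=\frac{\epsilon\ell^d}{r^{n+1}}\,e^{-\ell\|x-ru\|_*},\qquad\text{where }\|z\|_*=\frac{|\langle u,z\rangle|}r+|z-\langle u,z\rangle u|,
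$$
is realizable.
\end{lemma}

\pf Constants depend upon $d$ and $n$. Since $|z|\le r\|z\|_*$ and $\ell\ge1$,
$$
\int(1+|x|)^ng(x)\,dx\le\frac{C\epsilon\ell^d}r\int(1+\|z\|_*)^ne^{-\ell\|z\|_*}\,dz\le C\epsilon .
$$
Let $P\I_B$ match the moments of order at most $n$ of $g(x)+g(-x)$. By uniqueness, $P$ is even. If $\epsilon$ is small, then $|P|\le1/(2v_d)$ on $B$. Define
$$
f(x)=g(x)+g(-x)+\left(\frac1{v_d}-P(x)\right)\I_B(x).
$$
This is an even density, and it has the prescribed moments. We have $f\ge g$ everywhere and $f\ge g+1/(2v_d)$ on $B$.

As $\|2ru\|_*=2$, the triangle inequality gives $g(-x)\le e^{2\ell}g(x)$. For $\epsilon\le1/2$, it follows that
$$
g(x)+g(-x)\le2\epsilon^2Kg(x)\le\tfrac12Kg(x).
$$
On $B$ we have $\|x-ru\|_*\le3$, and hence $Kg(x)\ge\epsilon Kr^{-n-1}e^{-3\ell}\ge1/\epsilon$. If also $\epsilon\le v_d/4$, then $f\le Kg/2+3/(2v_d)\le Kg-1/(2v_d)$ on $B$. Outside $B$, $f\le Kg/2$. $\square$

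\section{The best rejection constants}

We can now match the bounds of the last two sections.

\begin{theorem}\label{orders}
Let $d\ge1$, and let $n\ge2$ be even. For $K\ge2$, with constants depending only upon $d$ and $n$,
$$
R_{d,n}(K)\asymp R_{d,n+1}(K)\asymp
\begin{cases}
K\log^dK&\text{if }d\le n,\\
K\log^{d+1}K&\text{if }d=n+1,\\
K^{d/(n+1)}&\text{if }d\ge n+2.
\end{cases}
$$
\end{theorem}

\pf Clearly $1\le R_{d,n+1}(K)\le R_{d,n}(K)$. In the three cases, the sum in \eqref{area} is of order $2^{J(n+1-d)}(J+1)^d$, $(J+1)^{d+1}$ and $1$, respectively. This gives the upper bounds.

For the lower bounds we may assume that $K$ is large. Apply Lemma \ref{needle} with $r=|x|$, $u=x/r$ and $\ell=\frac13\log(\epsilon^2K/r^{n+1})$. By Lemma \ref{spike}, every hat for the moments of that lemma satisfies
$$
H(x)\ge\frac{cK}{|x|^{n+1}}\log^d\left(\frac{\epsilon^2K}{|x|^{n+1}}\right)
$$
for almost all $x$ with $1\le|x|\le R=(\epsilon^2e^{-3}K)^{1/(n+1)}$. Integrate over $1\le|x|\le2$ in the first case, over $1\le|x|\le\sqrt R$ in the second, and over $R/2\le|x|\le R$ in the third. $\square$
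\medskip

So the rejection constant is linear in $K$ up to logarithms exactly when the known moments reach an even order $n\ge d-1$. No fixed number of moments makes it $O(K)$. For the mean and covariance, we can also follow the dependence upon the dimension.

\begin{theorem}\label{uniform}
There are absolute constants $c,C>0$ such that for all $d\ge4$ and $K\ge1$,
$$
\left(c\sqrt d\,K^{1/3}\right)^d\le R_{d,2}(K)\le\left(C\sqrt d\,K^{1/3}\right)^d .
$$
\end{theorem}

\pf For $n=2$ we have $\kappa=1$, so the constant in \eqref{area} is absolute. As $d-3\ge d/4$, the sum there is at most
$$
\sum_{j\ge0}\left(2^{-j/4}(j+1)\right)^d\le\Big(\sum_{j\ge0}2^{-j/4}(j+1)\Big)^d .
$$
This proves the upper bound.

For the lower bound, let $\epsilon$ be the constant of Lemma \ref{needle} for dimension one and $n=2$. Suppose first that $r=(\epsilon^2e^{-3}K)^{1/3}\ge1$. Apply that lemma with $\ell=1$, and rescale by $\sqrt3$ to obtain variance one. We get a function $g_1$ on $\RR$ that is realizable for mean zero and variance one, with
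$$
Kg_1(y)\ge c\,e^{-|y|/(cK^{1/3})}.
$$
Multiply $g_1$ and its companion density by the standard normal density on $\RR^{d-1}$. The product, and each of its rotations, is realizable for mean zero and identity covariance. By Lemma \ref{spike}, every hat satisfies
\begin{equation}\label{low}
H(x)\ge c\,(2\pi)^{-(d-1)/2}e^{-|x|/(cK^{1/3})}\quad\text{almost everywhere.}
\end{equation}
If $r<1$, then $K$ is bounded by an absolute constant. The rotations of the product of a standardized Laplace density and the normal density are continuous members of $\cS_d(1)\subseteq\cS_d(K)$. A hat dominates their supremum almost everywhere, which gives \eqref{low} again. Now use \eqref{radial}. $\square$

\section{Evaluating the density first}

Consider now arbitrary exact generators. Such an algorithm knows $K$ and the mean and covariance of $f$, and evaluates $f$ at points that it chooses randomly and adaptively. For every $f\in\cS_d(K)$, it must halt with probability one and return a variate with density $f$. Let $N_d(K)$ be the infimum, over all generators, of the supremum over $f$ of the expected number of evaluations spent on one variate, including any set-up.

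\begin{theorem}\label{blackbox}
For all $d$ and $K$, we have $N_d(K)\ge K-1$. This remains true if the generator is also given $g$ and any finite number of moments. For fixed $d$ and $K\to\infty$,
$$
N_d(K)\le K+O\left(K^{1-\frac2{(d+1)(d+2)}}\log^dK\right).
$$
\end{theorem}

\noindent\textsc{proof of the lower bound.}
We use the familiar device of hiding a random set. Let $f_0$ be the standard normal density, and fix integers $n,q,M\ge2$. By Lyapunov's convexity theorem (Lyapunov, 1940), $\RR^d$ can be partitioned into $qM$ Borel sets on which the restrictions of $f_0$ have equal moments of order at most $n$. Let $S$ be the union of $M$ of these sets, chosen uniformly at random, and put
$$
g=\frac q{q+K-1}\,f_0,\qquad f_S=g\,(1+(K-1)\I_S).
$$
Each $f_S$ satisfies \eqref{sandwich}, has the moments of $f_0$ up to order $n$, and gives mass $K/(q+K-1)$ to $S$.

Run a generator on $f_S$. Let $Z_1,\ldots,Z_N$ be the points at which it evaluates $f_S$, and let $Z_{N+1}$ be its output. Condition on its internal randomness and on the event that $Z_1,\ldots,Z_{i-1}$ miss $S$. Then $S$ is a uniform choice of $M$ among the sets not yet visited. For $i\le\sqrt M$, the point $Z_i$, if there is one, therefore hits $S$ with probability at most $M/(qM-\sqrt M)$. Summing over these $i$, and bounding $\PROB\{N+1>\sqrt M\}$ by Markov's inequality, we obtain
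$$
\frac K{q+K-1}=\PROB\{Z_{N+1}\in S\}\le\EXP\{N+1\}\left(\frac M{qM-\sqrt M}+\frac1{\sqrt M}\right).
$$
Bound $\EXP\{N\}$ by the worst-case expected cost of the generator. Then let $M\to\infty$, and finally $q\to\infty$. $\square$
\medskip

\noindent\textsc{proof of the upper bound.}
We use a table method (see Devroye, 1986, Chapter VIII) with one random evaluation per cell. The randomness keeps spikes from inflating the table. Let $f$ be standardized and $K$ large. Constants may depend upon $d$, and all $o(1)$ terms are uniform over $f$. Put
$$
t=K^{-d-5},\qquad\epsilon=K^{-\frac2{(d+1)(d+2)}},\qquad G=\{g\ge t\}.
$$
The set $G$ is convex. By \eqref{scale}, $A\le K^2$ and $Kg(x)\le K^2e^{-c|x|/K^{1/3}}$. In particular, $g\le K$. Outside $G$ we also have $f\le Kt$. Taking the geometric mean of the two bounds, we get
\begin{equation}\label{outside}
f(x)\le H_1(x)=\sqrt{K^3t}\;e^{-c|x|/(2K^{1/3})}\quad(x\notin G),\qquad\int(1+|x|^2)H_1(x)\,dx=o(1).
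\end{equation}

\emph{Finding an interior point.} Let $X'$ be $X$ conditioned on $X\in G$. By \eqref{outside}, its mean $y_0\in G$ is $o(1)$ and its covariance tends to the identity. For every unit vector $u$, therefore,
$$
\EXP\{\langle u,X'-y_0\rangle^2\}\ge\frac{\EXP\{1+|X'-y_0|^2\}}{2d+2}.
$$
Hence some $y\in G$ has $|\langle u,y-y_0\rangle|\ge(2d+2)^{-1/2}\max(1,|y-y_0|)$. The intersection of $G$ with the unit ball centered at $y_0$ thus has width at least $(2d+2)^{-1/2}$ in every direction. By John's theorem, it contains a ball of radius $c$.

So, for some $\delta>0$ depending only upon $d$, there is a cube of the grid $\delta\mathbb Z^d$ inside $\{|x|\le2\}$ with $f\ge t$ at all its vertices. We can find such a cube with $O(1)$ evaluations. Let $z$ be its center. Since $g\ge t/K$ at the vertices, log-concavity gives
\begin{equation}\label{inner}
g(y)\ge t/K\quad\text{for }|y-z|\le\delta/2 .
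\end{equation}

\emph{Building the table.} Partition $\RR^d$ by a grid into cubic cells of diameter $\epsilon\delta/2$. Attach to each cell $Q$ an independent uniform point $U_Q\in Q$. Call $Q$ good if $f(U_Q)\ge t/K$, and call two cells adjacent if their closures meet. Let $\mathcal C$ be the connected component of good cells that contains the cell of $z$.

Take $x\in G$ and $\epsilon\le\theta\le1$. Every point $y$ of the cell that contains $(1-\theta)x+\theta z$ can be written as $(1-\theta)x+\theta z'$ with $|z'-z|\le\delta/2$. By \eqref{inner},
$$
f(y)\ge g(y)\ge g(x)^{1-\theta}(t/K)^\theta\ge t/K .
$$
All these cells are good, and they cover a segment that ends at $z$. So they belong to $\mathcal C$. Let $Q(x)$ denote the cell that contains $(1-\epsilon)x+\epsilon z$. Taking $\theta=\epsilon$ and using $g\le K$, we find that $f(U_{Q(x)})\ge g(x)K^{-(d+7)\epsilon}$. Together with \eqref{outside}, this shows that
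\begin{equation}\label{table}
H(x)=H_1(x)+K^{1+(d+7)\epsilon}f(U_{Q(x)})\,\I_{Q(x)\in\mathcal C}
\end{equation}
dominates $f$ on all of $\RR^d$, whatever the points $U_Q$ are. Rejection from $H$ is therefore exact. Since $\sum_Q|Q|\,\EXP\{f(U_Q)\}=1$, its expected number of iterations is
$$
\EXP\left\{\int H\right\}\le o(1)+K^{1+(d+7)\epsilon}(1-\epsilon)^{-d}=K+O(K\epsilon\log K).
$$

\emph{The cost of the table.} To find $\mathcal C$, we evaluate $f$ once in each of its cells and in each of their neighbors. By \eqref{basic}, a good cell meets the ellipsoid $\{\Delta\le C\log K\}$. Its semi-axes $C\tau_i\log K$ are at least $c$ by Lemma \ref{shape}. The number of evaluations is thus at most $C(\log K/\epsilon)^d\,\tau_1\cdots\tau_d$.

A ball of radius $\sqrt{2d}$ carries half the mass of $f$, so \eqref{basic} gives $A\ge c$. Using Lemma \ref{shape} once more,
$$
\tau_1\cdots\tau_d\le\min(r^d,CKm)\le C\min(r^d,Kr^{-2})\le CK^{d/(d+2)} .
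$$
Our choice of $\epsilon$ makes $\epsilon^{-d}K^{d/(d+2)}=K\epsilon$, and the theorem follows. $\square$

\begin{algorithm}[H]
\caption{Generator for standardized $f\in\cS_d(K)$, $d$ fixed, $K$ large}
\begin{algorithmic}[1]
\State find a cube of $\delta\mathbb Z^d$ in $\{|x|\le2\}$ with $f\ge t$ at its vertices; let $z$ be its center
\State find $\mathcal C$ by breadth-first search from the cell of $z$, storing each $f(U_Q)$
\Repeat
\State generate $X$ with density proportional to the function $H$ in \eqref{table}
\State let $U$ be uniform on $[0,1]$
\Until{$UH(X)\le f(X)$}
\State \textbf{return} $X$
\end{algorithmic}
\end{algorithm}

\section{The betaized Meixner-Morris distribution}\label{betaized}

We return to the motivating example. For $a,b>0$ and $s\in\RR$, its density is
$$
f(x)=\frac{f_a(x)f_b(s-x)}{f_{a+b}(s)},\qquad f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}\left|\Gamma\left(\frac{\rho+ix}2\right)\right|^2 .
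$$
Devroye and Hill assume that $\min(a,b)\ge1$. This is exactly the range in which $K$ can be chosen independently of $s$. The first half of the next lemma is elementary and may well be known.

\begin{lemma}\label{bmm}
If $\min(a,b)\ge1$, then $f$ is log-concave. If $\min(a,b)<1$, then $f\in\cS_1(K)$ implies $K\ge c|s|^{(1-\min(a,b))/2}$, where $c>0$ depends only upon $a$ and $b$.
\end{lemma}

\pf Let $\psi_1=(\log\Gamma)''$. Then $(\log f_\rho)''(x)=-\frac12\mathrm{Re}\,\psi_1((\rho+ix)/2)$. The reflection formula gives $\mathrm{Re}\,\psi_1(1/2+iy)=\pi^2/(2\cosh^2(\pi y))>0$. The function $\mathrm{Re}\,\psi_1$ is harmonic in the half-plane $\mathrm{Re}\,z\ge1/2$ and tends to zero at infinity there. By the minimum principle, it is nonnegative in that half-plane. So $f_\rho$ is log-concave for $\rho\ge1$, which proves the first statement.

For the second, we may assume by symmetry that $a=\min(a,b)$, and that $s\ge1$. Stirling's formula gives $f_\rho(x)\asymp(1+|x|)^{\rho-1}e^{-\pi|x|/2}$ for fixed $\rho$. Hence $f(x)\asymp f(0)(1+x)^{a-1}$ on $[0,s/2]$. Since $g(s/4)\ge\sqrt{g(0)g(s/2)}$,
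$$
K\ge\frac{\sqrt{f(0)f(s/2)}}{f(s/4)}\ge c\,s^{(1-a)/2}.\quad\square
$$

By \eqref{feng}, rejection from $\sigma^{-1}\min(1,e^{1-|x-\mu|/\sigma})$, where $\mu$ and $\sigma^2$ are the mean and variance of $f$, takes four iterations on average for all $a,b\ge1$ and all $s$. If $\min(a,b)<1$, the constant $K$ is unbounded in $s$. By Theorem \ref{blackbox}, no generator that is valid for the whole class $\cS_1(K)$ then comes with a cost guarantee that is uniform in $s$.

\section{Conclusion}

For densities within a factor $K$ of a log-concave function, the best hat built from the mean and variance has area asymptotic to $c_1K\log K$ on the line. With the mean and covariance in a fixed dimension $d\ge4$, the best area is of order $K^{d/3}$. Evaluating the density first reduces the cost to $K+o(K)$ evaluations in every fixed dimension, and no exact generator does better to first order. We have not determined the leading constants in Theorem \ref{orders} beyond the case of Theorem \ref{line}, nor the second-order term of $N_d(K)$.

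\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D. Applegate and R. Kannan (1991). Sampling and integration of near log-concave functions. \emph{Proceedings of the 23rd ACM Symposium on Theory of Computing}, 156--163.

K. Ball (1988). Logarithmically concave functions and sections of convex sets in $\RR^n$. \emph{Studia Mathematica}, 88:69--84.

O. Barndorff-Nielsen (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

A. Belloni, T. Liang, H. Narayanan and A. Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{Proceedings of the 28th Conference on Learning Theory}, 240--265.

R. Bhatia and C. Davis (2000). A better bound on the variance. \emph{American Mathematical Monthly}, 107:353--357.

S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet (2022). Rejection sampling from shape-constrained distributions in sublinear time. \emph{Proceedings of AISTATS}. arXiv:2105.14166.

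L. Devroye (1984). A simple algorithm for generating random variates with a log-concave density. \emph{Computing}, 33:247--257.

L. Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer-Verlag.

L. Devroye (2012). A note on generating random variables with log-concave densities. \emph{Statistics and Probability Letters}, 82:1035--1039.

L. Devroye and J. R. Hill (2025). Simulating random variates from the Pearson IV and betaized Meixner-Morris distributions. arXiv preprint.

O. Y. Feng, A. Guntuboyina, A. K. H. Kim and R. J. Samworth (2021). Adaptation in multivariate log-concave density estimation. \emph{Annals of Statistics}, 49:129--153, with supplement. arXiv:1812.11634.

B. Grechuk and M. Zabarankin (2026). Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.

Q. Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

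F. John (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience.

A. K. H. Kim and R. J. Samworth (2016). Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics}, 44:2756--2779.

B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35. arXiv:2412.15044.

A. A. Lyapunov (1940). Sur les fonctions-vecteurs compl\`etement additives. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 4:465--478.

I. Pinelis (2026). Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289.

A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.
\endgroup

\end{document}
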